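# Which Breaks in a Vector Autoregression Are Invisible to the Co-spectrum?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral change point methods based on real projections use only the co-spectrum, the real part of the spectral density matrix. We study which breaks between two stable vector autoregressions (VARs) leave it unchanged. Among first-order models we solve the problem for all parameter values. The models sharing a co-spectrum form a finite union of products of classical compact symmetric spaces, and all ten classical families occur. If the series does not split into uncorrelated subsystems, these models form a sphere of dimension at most three; for an odd number of series, this sphere consists of the model and its time reversal. We also find the exact exponent, 1 or 1/2, with which the co-spectrum controls the distance to the set of such models. Among models of order at most $d$, we give an exact criterion for invisibility when one model has order $d$ and distinct nonzero roots. For almost every model in this class, any $6d+1$ frequencies reveal every break within the class except time reversal, whatever the dimension. In the worst case, the number of frequencies needed grows at least linearly with the dimension. Finally, for a bivariate Gaussian break from white noise, tests based on block co-spectra have detection boundary $(NL)^{-1/4}$, with $N$ observations in blocks of length $L$, although the raw data permit the rate $N^{-1/2}$.

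## 1 Introduction

Structural breaks in a multivariate time series are often sought in the frequency domain (Preuss et al., 2015; Schröder and Ombao, 2019). One attraction is that a break in a VAR necessarily alters the spectrum, so it can be found without fitting the model.

Zhang and Chan (2023) developed such a method for high dimensional data. At each frequency of a small grid, they build a CUSUM tensor from block spectral estimates and compress it along a sparse real direction. A real direction sees only the co-spectrum, and their guarantees accordingly assume that the co-spectrum changes. The imaginary part, which records which series lead and which lag, is discarded.

This raises the question of which VAR breaks are lost. Reversing time is one, since it conjugates the spectrum. One might expect many more, because nearly half of the real coordinates of the spectral matrix have been removed. However, the autoregressive structure ties the two parts together.

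We describe all invisible breaks between first-order models (Theorems 1 and 2) and determine how faint a visible break can be (Theorem 3). A bivariate testing problem shows that this faintness has a statistical cost (Theorem 4). For a given maximal order $d$, we describe the invisible breaks from any model of order $d$ with distinct nonzero roots (Theorem 5). For almost every model, a frequency grid whose size does not depend on the dimension reveals every visible break (Theorem 6).

The closest earlier work concerns time reversibility. Scalar stationary Gaussian series are reversible (Weiss, 1975), and the multivariate case is treated by Chan et al. (2006). Bauer et al. (2016) and Bhandari (2026) study the direction of time when the whole vector series is available. Lucente et al. (2022) show that a single linear projection of a Gaussian system cannot reveal whether the system is reversible. Theorem 1 shows that, within first-order models, the spectra of all projections together do reveal this. They even determine the lagged dependence measure of Pascual-Marqui (2007).

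Anderson et al. (2016) prove generic identifiability of a VAR from a different incomplete set of second moments, those of mixed frequency data. Our problem also resembles one-dimensional phase retrieval, where the ambiguities come from reflecting zeros (Beinert and Plonka, 2015). We know of no earlier description of the VARs with a given co-spectrum.

Section 2 formulates the problem, and Section 3 derives two representations of the co-spectrum. Section 4 states the results, Section 5 draws practical consequences, and Section 6 concludes. The proofs are in the Supplementary Material at the end.

### 1.1 Notation

Throughout, $p\ge2$. Transposition never involves conjugation. We write $\operatorname{sym}B=(B+B^\top)/2$ and $\operatorname{skew}B=(B-B^\top)/2$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Scalars stand for multiples of the identity where appropriate, and $\mathbb H$ denotes the quaternions. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the parameters, and hence almost everywhere.

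## 2 Main problem

Let $\mathbb M_d$ be the set of parameters $\theta=(\Phi_1,\dots,\Phi_d,\Sigma)$ of the $p$-dimensional models
$$X_n=\sum_{l=1}^d\Phi_lX_{n-l}+\epsilon_n,$$
where the white noise $\epsilon_n$ has positive definite covariance $\Sigma$, and $A(z)=I-\sum_l\Phi_lz^l$ is invertible for $|z|\le1$. Lower orders are included. Put $\Gamma(m)=\mathbb E X_{n+m}X_n^\top$. With $z=e^{-\mathrm i\omega}$, the spectral density is
$$f=\sum_{m\in\mathbb Z}\Gamma(m)z^m=A(z)^{-1}\Sigma A(1/z)^{-\top}=C(\omega)+\mathrm iQ(\omega),\tag{2.1}$$
where $C$ and $Q$ are real. Knowing the co-spectrum $C$ is equivalent to knowing $\operatorname{sym}\Gamma(m)$ for all $m$.

We use the matrix Fejér–Riesz theorem in the following form (see Hannan, 1970). A Laurent polynomial of degree at most $d$, with real matrix coefficients and positive definite values on $|z|=1$, equals $f^{-1}$ for exactly one $\theta\in\mathbb M_d$. In particular, $f^\top$ is the spectral density of a model $\theta^{\rm rev}\in\mathbb M_d$, the time reversal of $\theta$.

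Consider a break from $\theta$ to $\theta'$, and mark the quantities of $\theta'$ by primes. For a single break, every slice of the population CUSUM tensor of Zhang and Chan is a positive multiple of
$$g(\omega)=C'(\omega)-C(\omega).$$
Their sparse spectral norm of $g(\omega)$, at any sparsity level of at least two, vanishes only when $g(\omega)=0$. We call $\theta'$ a *twin* of $\theta$ if $g\equiv0$. Our aim is to find all twins and to measure $g$ near them.

For example, suppose that two series have unit variance and that their only nonzero correlation is at lag one, with the first leading the second. Exchanging leader and follower produces a twin, namely $\theta^{\rm rev}$. If a system consists of several independent groups, any of the groups may be reversed. We shall see that there are further possibilities.

## 3 Methodology

### 3.1 First-order models

For $\theta\in\mathbb M_1$, define
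$$\Psi=\Gamma(0)^{-1/2}\Gamma(1)\Gamma(0)^{-1/2},\qquad S=\operatorname{sym}\Psi,\qquad K=\operatorname{skew}\Psi.$$
Models correspond one-to-one to pairs $(\Gamma(0),\Psi)$ with $\Gamma(0)$ positive definite and $\|\Psi\|<1$. The standardized series $\Gamma(0)^{-1/2}X_n$ has autocovariance $\Psi^m$ at lag $m\ge0$.

Conjugating $\operatorname{diag}(\Psi,\Psi^\top)$ by $2^{-1/2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$ gives
$$M=\begin{pmatrix}S&K\\K&S\end{pmatrix},\qquad \|M\|=\|\Psi\|,\qquad M^m=\begin{pmatrix}\operatorname{sym}\Psi^m&\operatorname{skew}\Psi^m\\ \operatorname{skew}\Psi^m&\operatorname{sym}\Psi^m\end{pmatrix}.\tag{3.1}$$
For $|z|\ge1$, the upper left block of $(z-M)^{-1}$ is therefore
$$H(z)=\sum_{m\ge0}z^{-m-1}\operatorname{sym}\Psi^m=\{z-S-K(z-S)^{-1}K\}^{-1}.\tag{3.2}$$
The standardized co-spectrum is $zH(z)+\bar zH(\bar z)-I$ at $z=e^{\mathrm i\omega}$. Thus the lead–lag matrix $K$ does enter the co-spectrum, through a quadratic expression.

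Let $\mathbb V_0$ be the span of the eigenvectors of $S$ that lie in $\ker K$, and put $r=\dim\mathbb V_0$. This is the number of scalar autoregressions that split off, each uncorrelated with the rest at all lags. The orthogonal complement of $\mathbb V_0$ is $\mathbb V_1=\sum_{j\ge0}\operatorname{ran}(S^jK)$. Both spaces are invariant under $S$ and $K$.

We call $\theta$ *indecomposable* if $S$ and $K$ have no common invariant subspace other than $0$ and $\mathbb R^p$. Equivalently, no invertible linear transformation splits the series into two groups that are uncorrelated at all lags. This implies $r=0$.

### 3.2 Higher-order models

Let $\lambda_1,\dots,\lambda_{pd}$ be the eigenvalues of the companion matrix $F$ of $\theta\in\mathbb M_d$. We call $\theta$ *simple* if these roots are distinct and nonzero. In that case
$$\Gamma(m)=\sum_j\lambda_j^mR_j,\qquad m\ge0.$$
Each $R_j$ has rank one. Indeed, let $\Xi$ be the positive definite covariance matrix of the companion state. The coefficient of $\lambda_j^m$ in $F^m\Xi$ has rank one, and its $(a,b)$ block is $\lambda_j^{b-a}R_j$.

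Put
$$x=\frac{z+z^{-1}}2,\qquad x_j=\frac{\lambda_j+\lambda_j^{-1}}2,\qquad \kappa_j=\frac{1-\lambda_j^2}{2\lambda_j},\qquad W_j=\operatorname{skew}R_j.$$
The $x_j$ are distinct and lie outside $[-1,1]$. Summing (2.1) gives
$$f=\Gamma(0)+\sum_j\Big(\frac{\lambda_jzR_j}{1-\lambda_jz}+\frac{\lambda_jR_j^\top}{z-\lambda_j}\Big)=\sum_j\frac{\kappa_j\operatorname{sym}R_j+\frac12(z-z^{-1})W_j}{x_j-x}.\tag{3.3}$$
Since $\Phi_d$ is invertible, (2.1) shows that $f=O(z^{-d})$ as $z\to\infty$. Applied to the skew part of (3.3), this yields
$$\sum_jx_j^mW_j=0,\qquad 0\le m<d.\tag{3.4}$$

For $\mathbb J\subseteq\{1,\dots,pd\}$, let $f_{\mathbb J}$ be obtained from (3.3) by transposing $R_j$ for each $j\in\mathbb J$. This reverses time in the selected modes only.

## 4 Theoretical properties

We begin with first-order models, for which no genericity assumption is needed. Define
$$\mathbb U=\{U\in O(p):\ US=SU,\ UK=KU^\top\}.$$

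**Theorem 1.** *Let $\theta\in\mathbb M_1$. Its twins in $\mathbb M_1$ are exactly the models*
$$\Gamma'(0)=\Gamma(0),\qquad\Psi'=S+UK,\qquad U\in\mathbb U,$$
*and every $U\in\mathbb U$ gives a member of $\mathbb M_1$. All these twins have the same $Q^\top C^{-1}Q$ and the same $\det f$ at every frequency.*

Time reversal is $U=-I$. By the last assertion, the lagged dependence $\log(\det C/\det f)$ of Pascual-Marqui (2007) is determined within $\mathbb M_1$ by the function $C$. An invisible break can redirect lead–lag dependence, but cannot alter this measure of its strength.

There may be a continuum of twins. For two independent copies of one system, $\Psi=\Psi_0\otimes I_2$, and $U=I\otimes R$ is admissible for every reflection $R$ of the plane. The next result lists all possibilities. Write $\operatorname{Gr}(\mathbb D^n)$ for the set of all $\mathbb D$-subspaces of $\mathbb D^n$, a finite union of Grassmannians.

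**Theorem 2.** *Let $\theta\in\mathbb M_1$, and let $\mathbb T$ be its set of twins in $\mathbb M_1$.*

*(i) $\mathbb T$ is homeomorphic to a finite, possibly empty, product of spaces from the ten families*
$$O(n),\quad U(n),\quad Sp(n),\quad \operatorname{Gr}(\mathbb R^n),\quad \operatorname{Gr}(\mathbb C^n),\quad \operatorname{Gr}(\mathbb H^n),$$
$$O(2n)/U(n),\quad Sp(n)/U(n),\quad U(n)/O(n),\quad U(2n)/Sp(n).$$
*Every such product occurs for some $p$ and $\theta$.*

*(ii) If $\theta$ is indecomposable, then $\mathbb T$ is homeomorphic to a sphere of dimension $0$, $1$, $2$ or $3$, and each dimension occurs. If in addition $\Phi_1$ has an eigenvalue of odd algebraic multiplicity, as it must when $p$ is odd, then $\mathbb T=\{\theta,\theta^{\rm rev}\}$.*

*(iii) If $\theta$ is indecomposable, every $\theta'\in\mathbb T\setminus\{\theta\}$ satisfies $\operatorname{rank}(\Phi_1'-\Phi_1)=\operatorname{rank}K$.*

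The list in (i) is Cartan's list of classical families, known in physics as the tenfold way. Its derivation from algebras with involution is classical (Dyson, 1962; Wall, 1964; Altland and Zirnbauer, 1997). The new content is that twins are governed by such an algebra, and that every such algebra arises.

Part (iii) bears on sparse changes. Within $\mathbb M_1$, a break in fewer than $\operatorname{rank}K$ rows of the coefficient matrix of an indecomposable model is always visible, whatever happens to $\Sigma$.

We next quantify visibility. Put
$$\delta=\max_{0\le m\le p+1}\|\operatorname{sym}\{\Gamma'(m)-\Gamma(m)\}\|,\qquad D=\min_{\theta^\circ\in\mathbb T}\sum_{m=0}^1\|\Gamma'(m)-\Gamma^\circ(m)\|.$$
Fourier inversion gives $\delta\le\sup_\omega\|g(\omega)\|$.

**Theorem 3.** *For each $\theta\in\mathbb M_1$ there is a constant $c=c(\theta)$ such that, for all $\theta'\in\mathbb M_1$ with $\delta\le1$,*
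$$D\le c\,\delta\quad\text{if }r\le1,\qquad\qquad D\le c\,\delta^{1/2}\quad\text{if }r\ge2.$$
*If $r\ge2$, then for every sufficiently small $t>0$ some $\theta'\in\mathbb M_1$ has $D\ge t/c$ and $\sup_\omega\|g(\omega)\|\le ct^2$.*

Thus the co-spectrum loses an order of magnitude precisely when at least two scalar autoregressions split off. White noise is the simplest such case, and there we can find the statistical price exactly.

Let $p=2$, $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $0<t\le1/2$, and let $Y_n$ be independent $\mathcal N(0,I_2)$ vectors. Under $H_0$, $X_n=Y_n$ for $1\le n\le N$. Under $H_1$, $X_n=Y_n$ for $n\le N/2$, and
$$X_n=\sqrt{1-t^2}\sum_{m\ge0}(tJ)^mY_{n-m},\qquad n>N/2.$$
The second segment is a VAR(1) with $\Psi=tJ$. Divide the data into an even number $B$ of blocks of length $L\ge2$, so that $N=BL$. Let $I_b(\omega)$ be the periodogram matrix of block $b$. Call a test *block co-spectral* if it depends on the data only through the functions $\operatorname{Re}I_1,\dots,\operatorname{Re}I_B$.

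**Theorem 4.** *Let $N\to\infty$, with $L$ and $t$ depending on $N$.*

*(i) If $NLt^4\to0$, the sum of the two error probabilities of every block co-spectral test is at least $1-o(1)$.*

*(ii) If $NLt^4\to\infty$, some block co-spectral test has both error probabilities tending to zero.*

*(iii) If $Nt^2\to\infty$, some test based on the raw data has both error probabilities tending to zero.*

The CUSUM tensor of Zhang and Chan is a function of the $\operatorname{Re}I_b$. Hence (i) covers every test based on that tensor, for any bandwidth, grid, projection or threshold.

We turn to higher orders. A *pattern* is a set of entries of $\Phi_1,\dots,\Phi_d$ that are allowed to be nonzero, including all diagonal entries. It is *connected* if the undirected graph on the $p$ series formed by its off-diagonal entries is connected.

**Theorem 5.** *(i) Let $\theta\in\mathbb M_d$ be simple. The spectral densities of its twins in $\mathbb M_d$ are exactly the $f_{\mathbb J}$ for which $\{\lambda_j:j\in\mathbb J\}$ is closed under conjugation and*
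$$\sum_{j\in\mathbb J}x_j^mW_j=0,\qquad0\le m<d.\tag{4.1}$$
*They all have the same determinant. If $p=2$, the only such twins are $\theta$ and $\theta^{\rm rev}$.*

*(ii) Fix any $p$ and a connected pattern, and let $\Sigma$ be either unrestricted or diagonal. For generic $\theta$ in this family, the only twins in all of $\mathbb M_d$ are $\theta$ and $\theta^{\rm rev}$.*

The bound on the order of the twin cannot be removed from Theorems 1 and 5(i). For $c>1$, $x=\cos\omega$ and $s=\sin\omega$, take
$$f=\operatorname{diag}\Big(\frac1{c+x},\frac1{c-x}\Big),\qquad f'=\frac1{c^2-x^2}\begin{pmatrix}c-x&-\mathrm is\\ \mathrm is&c+x\end{pmatrix}.$$
These have the same real part. The last matrix has determinant $c^2-1$, so $f'^{-1}$ is a Laurent polynomial of degree three. Thus two independent AR(1) series have an irreversible VAR(3) twin with a different $\det f$.

Finally, in practice $g$ is examined only on a finite grid $\Omega\subset[0,\pi]$.

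**Theorem 6.** *Let $\nu=2d$ if $p$ is even, and $\nu=3d$ if $p$ is odd.*

*(i) A generic $\theta\in\mathbb M_d$ has the following property. If $|\Omega|\ge2\nu+1$, $\theta'\in\mathbb M_d$ and $g=0$ on $\Omega$, then $\theta'\in\{\theta,\theta^{\rm rev}\}$.*

*(ii) Fix $\Omega$ with $|\Omega|\ge2\nu+1$. For generic $\theta\in\mathbb M_d$ there is $c=c(\theta,\Omega)>0$ such that $\max_{\omega\in\Omega}\|g(\omega)\|\ge c\|\theta'-\theta\|$ for all $\theta'\in\mathbb M_d$ near $\theta$.*

*(iii) For every $\Omega$ and every $p\ge2|\Omega|+3$, there are $\theta,\theta'\in\mathbb M_1$ that are not twins but have $g=0$ on $\Omega$.*

## 5 Empirical issues

Zhang and Chan suggest a default grid of 15 to 20 frequencies. Theorem 6 gives this choice some support. For generic models, 19 frequencies reveal every break within $\mathbb M_3$ except time reversal, however large $p$ is. On the other hand, every grid of 20 frequencies misses some co-spectral VAR(1) break once $p\ge43$. These statements concern the population signal, and do not supply the sparsity and eigengap conditions needed for their guarantees.

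Theorem 4 concerns the block length. With $L$ fixed, the sample size needed to detect the lead–lag break of size $t$ is of order $t^{-4}$, whereas order $t^{-2}$ suffices with the raw data. When such breaks matter, it is natural to allow complex projections, since a Hermitian matrix is determined by its complex quadratic form.

## 6 Discussion

For VARs of a given maximal order, discarding the imaginary part of the spectrum generically hides only the direction of time. At order one, we have identified all exceptions and the exact stability exponent. This rigidity comes from the autoregressive form. For a first-order moving average with positive definite spectrum, adding any small skew-symmetric matrix to $\Gamma(1)$ gives another such model with the same co-spectrum.

Two problems remain open. We have not classified twins of order $d\ge2$ when neither model is simple. Also, the constants in Theorems 3 and 6(ii) depend on the model, and it would be useful to control them over sparse families as $p$ grows.

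## Supplementary Material

### S1 Proof of Theorem 1

By (3.2), $\theta'$ is a twin if and only if $\Gamma'(0)=\Gamma(0)$, $S'=S$ and
$$K'(z-S)^{-1}K'=K(z-S)^{-1}K.$$
Taking residues gives $(EK')^\top(EK')=(EK)^\top(EK)$ for every eigenprojection $E$ of $S$. Hence $EKw\mapsto EK'w$ is a well-defined isometry, and it extends to an orthogonal map of $\operatorname{ran}E$. The direct sum $U$ of these maps commutes with $S$ and satisfies $K'=UK$. Skew-symmetry of $K'$ gives $UK=KU^\top$.

Conversely, let $U\in\mathbb U$ and $K'=UK$. Then $K'$ is skew-symmetric, and
$$M'=\operatorname{diag}(I,U)\,M\,\operatorname{diag}(I,U)^\top.$$
By (3.1), $\|\Psi'\|=\|\Psi\|<1$. Comparing the blocks of $M'^m$ and $M^m$ shows that, in standardized coordinates,
$$C'=C=UCU^\top,\qquad Q'=UQ.$$
So $\theta'$ is a twin, and $Q^\top C^{-1}Q$ is unchanged. So is $\det f>0$, because
$$(\det f)^2=\det(C+\mathrm iQ)\det(C-\mathrm iQ)=\det C\,\det(C-Q^\top C^{-1}Q).\qquad\square$$

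### S2 Proof of Theorem 2

**The algebra.** Every $U\in\mathbb U$ preserves $\mathbb V_1$, and its restriction to $\mathbb V_1$ determines and is determined by $UK$. Conversely, a solution on $\mathbb V_1$ extends by the identity on $\mathbb V_0$. We may thus work on $\mathbb V_1$, where $\mathbb T$ is homeomorphic to $\mathbb U$. If $\mathbb V_1=0$, then $\mathbb T$ is a point.

Let $\mathcal A$ consist of the matrices $V$ commuting with $S$ for which some $W$ commuting with $S$ satisfies
$$VK=KW,\qquad WK=KV.$$
The matrix $W=\sigma(V)$ is unique, because $WS^jK=S^jKV$. Multiplying and transposing these relations shows that $\mathcal A$ is a unital algebra closed under transposition. It also shows that $\sigma$ is an automorphism commuting with transposition, with $\sigma^2=\mathrm{id}$. For orthogonal $U$, the relation $UK=KU^\top$ implies $U^\top K=KU$. Hence
$$\mathbb U=\{U\in\mathcal A:\ U^\top U=I,\ \sigma(U)=U^{-1}\}.$$

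**The ten families.** A unital real matrix algebra closed under transposition is isomorphic to a direct sum of algebras $M_n(\mathbb D)$, with $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$, in such a way that transposition becomes the conjugate transpose $*$ (Goodearl, 1982). The map $\sigma$ permutes the summands. On an exchanged pair, one component of $U$ is an arbitrary unitary and determines the other. This contributes $O(n)$, $U(n)$ or $Sp(n)$.

On a preserved summand, the Skolem–Noether theorem gives $\sigma(u)=TuT^{-1}$ or, when $\mathbb D=\mathbb C$, possibly $\sigma(u)=T\bar uT^{-1}$. Since $\sigma$ commutes with $*$, the element $T^*T$ is central, so we may take $T$ unitary. Put $h=uT$.

- In the first case $T^2$ is central. Thus $T^2=\pm1$, and we may rescale to $T^2=1$ if $\mathbb D=\mathbb C$. The condition $u\sigma(u)=1$ reads $h^2=T^2$. The unitaries with $h^2=1$ form $\operatorname{Gr}(\mathbb D^n)$. Those with $h^2=-1$ form $O(n)/U(n/2)$ over $\mathbb R$, and $Sp(n)/U(n)$ over $\mathbb H$.
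- In the second case $T\bar T=\pm1$, and the condition reads $h\bar h=T\bar T$. This gives the symmetric unitaries $U(n)/O(n)$ or the skew-symmetric unitaries $U(n)/Sp(n/2)$.

Suitable choices of summands and of $T$ give every product in the list. It remains to realize an arbitrary pair $(\mathcal A,\sigma)$.

**Realization.** Give $\mathcal A$ the inner product $\tau(a^*b)$, where $\tau(a)$ is the trace of left multiplication by $a$ on $\mathcal A$. Then $\sigma$ is an orthogonal involution, and so it is symmetric. Choose self-adjoint generators $P_1,\dots,P_k$ of $M_2(\mathcal A)$. For instance, take $\operatorname{diag}(1,0)$ and the matrices $\begin{pmatrix}0&a\\a^*&0\end{pmatrix}$ with $a$ running through a basis.

Work on $k$ copies of the row space $\mathcal A^2$. Let $S$ be block tridiagonal, with identity blocks next to the diagonal and with right multiplication by $P_j$ as its $j$th diagonal block. Let $K$ be block diagonal, with $j$th block
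$$(a,b)\mapsto j\,(\sigma(b),-\sigma(a)).$$
Then $S$ is symmetric, $K$ is skew-symmetric, and $K^2=-j^2$ on block $j$.

Left multiplication $L_a$ commutes with $S$ and satisfies $L_aK=KL_{\sigma(a)}$. Conversely, any $V$ in the algebra attached to $(S,K)$ commutes with $K^2$, so it is block diagonal. Commutation with $S$ forces its blocks to be equal, and to commute with the right action of $M_2(\mathcal A)$. Hence $V=L_a$ for some $a$. Scaling $S$ and $K$ so that $\|S+K\|<1$ proves (i).

**Indecomposable models.** Indecomposability means that every symmetric matrix commuting with $S$ and $K$ is scalar. Let $\mathbb L$ be the space of skew-symmetric $Z$ with $ZS=SZ$ and $ZK=-KZ$. For $Z_1,Z_2\in\mathbb L$, the matrix $Z_1Z_2+Z_2Z_1$ is then scalar. Writing it as $-2\langle Z_1,Z_2\rangle$ defines an inner product on $\mathbb L$.

For $U\in\mathbb U$, the matrix $U+U^\top$ is scalar too, so $U=a+Z$ with $a\in\mathbb R$ and $Z\in\mathbb L$. Such a sum lies in $\mathbb U$ exactly when $a^2+\langle Z,Z\rangle=1$. Thus $\mathbb U$ is a sphere of dimension $\dim\mathbb L$.

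Suppose that $Z_1,\dots,Z_4$ are orthonormal in $\mathbb L$. Their product is symmetric and invertible, and commutes with $S$ and $K$, so it is a nonzero scalar. But it anticommutes with $Z_1$, a contradiction. Hence $\dim\mathbb L\le3$.

To obtain dimensions $0,1,2,3$, realize the following pairs in turn:

- $\mathbb R$ with the identity;
- $\mathbb C$ with conjugation;
- $\mathbb H$ with $u\mapsto \mathrm iu\mathrm i^{-1}$;
- $\mathbb H\oplus\mathbb H$ with the exchange map.

In each case the self-adjoint elements fixed by $\sigma$ are real scalars, so the model is indecomposable.

If $0\ne Z\in\mathbb L$, then $Z$ is invertible and $Z(\Psi-\lambda)$ is skew-symmetric for all $\lambda$. Its determinant is the square of its Pfaffian. So every eigenvalue of $\Psi$, and of the similar matrix $\Phi_1$, has even multiplicity. An odd multiplicity therefore forces $\mathbb U=\{\pm I\}$, which proves (ii).

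Finally, $(U-I)^\top(U-I)=2-2a$, so $U-I$ is invertible unless $U=I$. Since $\Phi_1'-\Phi_1$ is similar to $(U-I)K$, (iii) follows. $\square$

### S3 Proof of Theorem 3

Implied constants depend only on $\theta$. Since $\|\Gamma'(1)\|\le\|\Gamma'(0)\|$, the distance $D$ is bounded for $\delta\le1$, so we may assume that $\delta$ is small. Then
$$\operatorname{sym}\Psi'^m=\operatorname{sym}\Psi^m+O(\delta),\qquad m\le p+1.$$
In particular, $S'=S+O(\delta)$. Inverting the series (3.2) expresses $KS^jK$ as a universal polynomial in the matrices $\operatorname{sym}\Psi^m$ with $m\le j+2$. Each eigenprojection $E$ of $S$ is a polynomial in $S$ of degree less than $p$. Therefore
$$K'EK'=KEK+O(\delta).\tag{S.1}$$

Let $P_0,P_1$ be the orthogonal projections on $\mathbb V_0,\mathbb V_1$. They commute with each $E$. Summing (S.1) over $E$ and using $KP_0=0$ gives $\|K'P_0\|^2=O(\delta)$. Hence $G=EP_1K$ and $G'=EP_1K'$ satisfy
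$$G'^\top G'=G^\top G+O(\delta).$$

Regard $G$ and $G'$ as maps into $\operatorname{ran}(EP_1)$. The map $G$ is onto, because a vector of this space orthogonal to $\operatorname{ran}G$ lies in $\mathbb V_0\cap\mathbb V_1$. Fix a right inverse $G^+$ and put $T=G'G^+$. Then
$$T^\top T=I+O(\delta),\qquad T^\top G'=G+O(\delta).$$
So $G'=U_EG+O(\delta)$, where $U_E$ is the orthogonal polar factor of $T$.

Combine the $U_E$ with the identity on $\mathbb V_0$. This gives an orthogonal $U$ commuting with $S$, such that $P_1K'=UK+O(\delta)$. Then $P_1K'P_0=O(\delta)$, and $P_0K'P_1=O(\delta)$ by skew-symmetry. Thus
$$K'=UK+P_0K'P_0+O(\delta).\tag{S.2}$$

We now correct $U$ to an element of $\mathbb U$. The symmetric part of (S.2) gives $UK-KU^\top=O(\delta)$, and hence $U^\top K-KU=O(\delta)$. So $U$ lies within $O(\delta)$ of a solution $V$ of the fixed linear system
$$VS=SV,\qquad VK=KV^\top,\qquad V^\top K=KV.$$
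From $V^\top VK=KVV^\top$ we get $(V^\top V)^{-1/2}K=K(VV^\top)^{-1/2}$. It follows that $V(V^\top V)^{-1/2}$ belongs to $\mathbb U$, and it equals $U+O(\delta)$.

Theorem 1 and (S.2) now give $D=O(\delta+\|P_0K'P_0\|)$. The last norm is $O(\delta^{1/2})$, and it vanishes by skew-symmetry when $r\le1$.

If $r\ge2$, take a nonzero skew-symmetric $Z=P_0ZP_0$. Set $K'=K+tZ$, keeping $\Gamma(0)$ and $S$ fixed. Then
$$K'(z-S)^{-1}K'=K(z-S)^{-1}K+t^2Z(z-S)^{-1}Z,$$
so $\sup_\omega\|g(\omega)\|=O(t^2)$ by (3.2). Every twin has $K^\circ P_0=0$, whereas $K'P_0=tZ$. Hence $D\ge t/c$. $\square$

### S4 Proof of Theorem 4

**(i)** We use the second moment method (Ingster and Suslina, 2003). Consider the group of orthogonal maps $h$ of the data that multiply block $b$ by a sign $s_b$, and that keep or reverse its time order according to a sign $\rho_b$. These maps preserve $H_0$ and every $\operatorname{Re}I_b$. We may therefore replace $H_1$ by its average over the group. It suffices to show that the resulting likelihood ratio $\Lambda$ satisfies $\mathbb E_0\Lambda^2\to1$.

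Write the covariance matrix under $H_1$ as $I+\Delta$. Its $2\times2$ entries satisfy $\Delta_{ii}=0$ and $\Delta_{ij}=c_{ij}(tJ)^{i-j}$ for $i>j$. Here $0\le c_{ij}\le1$, with $c_{ij}=1$ if $j>N/2$ and $c_{ij}=0$ if $i\le N/2$. Thus $\|\Delta\|=O(t)\to0$ and $\|\Delta\|_F^2=O(Nt^2)$.

Put $\Delta_h=h\Delta h^\top$. Gaussian integration and the series for the log-determinant give
$$\mathbb E_0\Lambda^2=\mathbb E_h\det(I-\Delta\Delta_h)^{-1/2}\le\mathbb E_h\exp\{\tfrac12\operatorname{tr}(\Delta\Delta_h)+O(Nt^4)\},$$
since $\|\Delta\Delta_h\|_F^2=O(Nt^4)$.

Grouping by time blocks, write
$$\operatorname{tr}(\Delta\Delta_h)=\sum_{b,b'}s_bs_{b'}a_{bb'}.$$
The coefficients $a_{bb'}=a_{b'b}$ depend on $h$ only through $\rho$. Each is bounded in absolute value by the squared Frobenius norm of the corresponding block of $\Delta$. There are three kinds of terms.

- For $b>B/2$, we have $a_{bb}=4(L-1)t^2\rho_b+O(Lt^4)$, because reversal replaces the lag-one entry $tJ$ by $-tJ$. For $b\le B/2$, we have $a_{bb}=0$.
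- For adjacent blocks, $a_{b,b+1}=O(t^2)$.
- The remaining terms involve lags of at least two, and total $O(Nt^4)$.

Given $\rho$, the products $s_bs_{b+1}$ are independent uniform signs. Averaging first over these and then over $\rho$, with $\cosh y\le e^{y^2/2}$, gives
$$\mathbb E_0\Lambda^2\le\exp\{O(BL^2t^4)\}=\exp\{O(NLt^4)\}\to1.$$

**(ii)** Let $Z_b=\sum X_{n+1}^\top JX_n$, summed over consecutive pairs in block $b$. Since $I_b$ has rank at most one, $\{\operatorname{Im}(I_b)_{12}\}^2=\det\operatorname{Re}I_b$. A real trigonometric polynomial is determined up to sign by its square. The coefficient of $\sin\omega$ in $\operatorname{Im}(I_b)_{12}$ is a fixed nonzero multiple of $Z_b$. Therefore $T=\sum_{b>B/2}Z_b^2$ is block co-spectral.

After the break, $\tilde X_n=J^{-n}X_n$ has autocovariances $t^{|m|}I_2$, and $Z_b=\sum\tilde X_{n+1}^\top\tilde X_n$. So $\mathbb EZ_b=2(L-1)t$. By Isserlis' formula, $\operatorname{Var}Z_b$ is $O(L)$ and is a polynomial in $t$ with nonnegative coefficients. Since $t=0$ gives $H_0$,
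$$\mathbb E_1T-\mathbb E_0T\ge2B(L-1)^2t^2.$$

Under either hypothesis, the second segment has a covariance matrix of norm at most $3$. Also, $\|\nabla Z_b\|^2\le4\sum\|X_n\|^2$, with the sum over block $b$. The Gaussian Poincaré inequality, Cauchy–Schwarz, and the equivalence of moments of Gaussian quadratic polynomials give
$$\operatorname{Var}T\le12\sum_{b>B/2}\mathbb E\{Z_b^2\|\nabla Z_b\|^2\}=O\{BL(L+L^2t^2)\}.$$
Reject when $T>\mathbb E_0T+B(L-1)^2t^2$. By Chebyshev's inequality, both errors are $O\{(NLt^4)^{-1}+(Nt^2)^{-1}\}$. This tends to zero, since $(Nt^2)^2\ge NLt^4$.

**(iii)** The statistic $\sum_{b>B/2}Z_b$ has mean $0$ under $H_0$ and mean $B(L-1)t\ge Nt/2$ under $H_1$. Its variance is $O(N)$ under both, so Chebyshev's inequality applies again. $\square$

### S5 Proof of Theorem 5

**Necessity in (i).** Let $\theta'\in\mathbb M_d$ be a twin. Write $R_j=u_jv_j^\top$. The quadratic form of $\operatorname{sym}R_j$ is $(w^\top u_j)(w^\top v_j)$, which is not identically zero. So all $pd$ exponentials $\lambda_j^m$ occur in $\operatorname{sym}\Gamma'(m)$. Hence $\theta'$ has the same roots, and $\operatorname{sym}R_j'=\operatorname{sym}R_j$.

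Unique factorization of the quadratic form gives $R_j'\in\{R_j,R_j^\top\}$. Thus $f'=f_{\mathbb J}$ with $\mathbb J=\{j:R_j'\ne R_j\}$. This set is closed under conjugation because both models are real. Subtracting the identities (3.4) for the two models gives (4.1).

**Sufficiency in (i).** We have
$$f_{\mathbb J}=f-(z-z^{-1})\sum_{j\in\mathbb J}\frac{W_j}{x_j-x}.$$
This is a real rational function. It is Hermitian on $|z|=1$ with real part $C$, and it equals $f$ at $z=1$. By (4.1), it is $O(z^{-d})$ at infinity and $O(z^d)$ at zero. By (3.3), its poles $\lambda_j^{\pm1}$ are simple, with residues of rank one. All its minors therefore have at most simple poles.

Put $q=\prod_j(x_j-x)$. Then $q\det f_{\mathbb J}$ has no poles in $\mathbb C\setminus\{0\}$ and is bounded at $0$ and $\infty$, so it is constant. Evaluation at $z=1$ shows that the constant is nonzero and independent of $\mathbb J$. Hence $\det f_{\mathbb J}=\det f$, and $f_{\mathbb J}$ is positive definite on the circle by continuity.

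Moreover, $f_{\mathbb J}^{-1}$ is a constant multiple of $q\operatorname{adj}f_{\mathbb J}$. This has no poles in $\mathbb C\setminus\{0\}$ and is $O(|z|^d+|z|^{-d})$. It is thus a Laurent polynomial of degree at most $d$, and the Fejér–Riesz theorem gives a model in $\mathbb M_d$.

The remaining claims use the following observation.

**Lemma S1.** *Suppose that at most $2d$ of the scalars $w_j$ are nonzero, and that $\sum_jx_j^mw_j=0$ for $0\le m<d$. If $\mathbb J$ contains some but not all of the indices with $w_j\ne0$, then $\sum_{j\in\mathbb J}x_j^mw_j\ne0$ for some $0\le m<d$.*

Otherwise the sums over both $\mathbb J$ and its complement would vanish. One of the two has between $1$ and $d$ nonzero terms, which contradicts the invertibility of a Vandermonde matrix.

For $p=2$, apply the lemma to $w_j=(W_j)_{12}$. An admissible $\mathbb J$ transposes all or none of the nonsymmetric $R_j$. This completes (i).

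**Proof of (ii).** We first construct one simple model in the family for which (4.1) fails for every nonempty proper $\mathbb J$, whether or not it is closed under conjugation.

Take $\Sigma=I$ and
$$A(z)=\operatorname{diag}\{\alpha_1(z),\dots,\alpha_p(z)\}-\varepsilon P(z),\qquad\alpha_a(z)=\prod_{j\in\mathbb I_a}(1-\lambda_jz).$$
Here the sets $\mathbb I_a$ have size $d$ and partition $\{1,\dots,pd\}$, and the $\lambda_j\in(0,1)$ are distinct. For each edge of a spanning tree of the pattern, $P$ has one allowed entry $P_{ab}=z^l$. Its other entries are zero. For small $\varepsilon$ the model is stable and simple, and its roots and residues are analytic in $\varepsilon$. At $\varepsilon=0$, all $W_j$ vanish.

Let a dot denote the derivative at $\varepsilon=0$, and put $\tilde\alpha(z)=\alpha(1/z)$. For a tree edge, differentiating $f_{ab}-f_{ba}$ in (2.1) and (3.3) gives
$$(z-z^{-1})\sum_j\frac{(\dot W_j)_{ab}}{x_j-x}=\frac{z^l\tilde\alpha_a-z^{-l}\alpha_a}{\alpha_a\tilde\alpha_a\alpha_b\tilde\alpha_b}.$$
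The numerator on the right is nonzero at the zeros of $\alpha_a$, and it does not involve $\alpha_b$. For a generic choice of the $\lambda_j$, it is therefore also nonzero at the zeros of $\alpha_b$, for all edges simultaneously. Then $(\dot W_j)_{ab}\ne0$ exactly when $j\in\mathbb I_a\cup\mathbb I_b$.

Let $\mathbb J$ be nonempty and proper. By connectedness, there is a tree edge for which $\mathbb J$ contains some but not all of $\mathbb I_a\cup\mathbb I_b$. Differentiating (3.4) and applying Lemma S1 shows that
$$w_{\mathbb J}=\Big(\sum_{j\in\mathbb J}x_j^mW_j\Big)_{0\le m<d}$$
has a nonzero derivative. Hence all $w_{\mathbb J}$ are nonzero for small $\varepsilon\ne0$.

Fix such a model, and choose a complex linear functional $\ell$ that is nonzero on each of its vectors $w_{\mathbb J}$. Let $\chi$ be the characteristic polynomial of $F$. The residue $R_j$ is the upper left block of $\operatorname{adj}(\lambda_j-F)\Xi/\chi'(\lambda_j)$, and $\Xi$ is rational in $\theta$. The product $\prod_{\mathbb J}\ell(w_{\mathbb J})$ over all nonempty proper subsets is symmetric in the roots, so it is a rational function of $\theta$. It is nonzero at our example, and hence generically in the family. Simplicity is also generic, so (ii) follows from (i). $\square$

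Taking $\mathbb J$ to be a singleton shows, in addition, that generically all $W_j\ne0$.

### S6 Proof of Theorem 6

**A rank condition.** For simple $\theta$, let $B_j=(u_j\ \ v_j)$, so that $\operatorname{sym}R_j=\frac12B_j\begin{pmatrix}0&1\\1&0\end{pmatrix}B_j^\top$. We claim that the block matrix
$$\mathcal O=(x_j^mB_j)_{0\le m<\nu,\ 1\le j\le pd}$$
generically has full column rank $2pd$. This is equivalent to rank $2pd$ for the block matrix $(\sum_jx_j^{a+b}\operatorname{sym}R_j)_{0\le a,b<\nu}$. The latter is rational in $\theta$, so one example suffices.

Take a direct sum of bivariate models, together with one trivariate model if $p$ is odd. By Section S5, we can choose them simple, with all $W_j\ne0$ and with no common roots. Suppose that $\sum_jx_j^mB_jc_j=0$ for $m<\nu$. In the coordinates of any one summand, at most $\nu$ roots contribute, so the Vandermonde argument gives $B_jc_j=0$. Since $W_j\ne0$, the columns of $B_j$ are independent, and $c_j=0$. This proves the claim.

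**(i)** We use the Loewner matrices of rational interpolation (Anderson and Antoulas, 1990). Regard $C$ as a function of $x=\cos\omega$. For a simple model, (3.3) gives
$$\mathcal L(x,y)=\frac{C(x)-C(y)}{x-y}=\sum_j\frac{\kappa_j\operatorname{sym}R_j}{(x_j-x)(x_j-y)}.$$
So every block matrix $(\mathcal L(s_a,y_b))$, formed from two disjoint sets of points in $[-1,1]$, has rank at most $2pd$. Simple models are dense, so this bound holds throughout $\mathbb M_d$.

Let $\theta$ satisfy the rank condition and the conclusion of Theorem 5(ii). Suppose that $C'=C$ at the distinct points $s_1,\dots,s_\nu,y_0,\dots,y_\nu$. The functions $1/(x-s_a)$ span the same space as the functions $x^m/\prod_a(x-s_a)$ with $m<\nu$. Hence $(B_j/(x_j-s_a))_{a,j}$ has full column rank, and the same holds for $y_1,\dots,y_\nu$. Therefore $(\mathcal L(s_a,y_b))_{1\le a,b\le\nu}$ has rank $2pd$.

Adding the block column for $y_0$ cannot raise the rank. So there are matrices $T_0=I,T_1,\dots,T_\nu$ with
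$$\sum_{b=0}^\nu\mathcal L(s_a,y_b)T_b=0,\qquad1\le a\le\nu.$$
The enlarged matrix is the same for $\theta$ and $\theta'$. Adding a block row for another point $x$ cannot raise its rank for either model. The displayed relation thus holds with $x$ in place of $s_a$, for both $\mathcal L$ and $\mathcal L'$. Subtracting gives
$$\{C'(x)-C(x)\}\sum_{b=0}^\nu\frac{T_b}{x-y_b}=0.$$
The sum is invertible for $x\ne y_0$ near $y_0$. So the rational functions $C'$ and $C$ coincide, and Theorem 5(ii) gives (i).

**(ii)** The map $\theta\mapsto(C(\omega))_{\omega\in\Omega}$ is rational, so its differential has maximal rank generically. If that rank were less than $\dim\mathbb M_d$, the constant rank theorem would give fibres of positive dimension at generic points, contradicting (i). The differential is thus generically injective, and (ii) follows by Taylor expansion.

**(iii)** Put $n=2|\Omega|+1$, and choose distinct $s_1,\dots,s_n\in(-1/2,1/2)$. Define real numbers $\beta_i$ by
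$$h(z)=\frac{\prod_{\omega\in\Omega}(z^2-2z\cos\omega+1)}{\prod_{i=1}^n(z-s_i)}=\sum_{i=1}^n\frac{\beta_i}{z-s_i}.$$
Let $S=\operatorname{diag}(s_1,\dots,s_n,0,\dots,0)$. In terms of the coordinate vectors $e_i$, put $u=\sum_{i\le n}e_i$, $v=\sum_{i\le n}\beta_ie_i$, and
$$K_\pm=t\{(ue_{n+1}^\top-e_{n+1}u^\top)\pm(ve_{n+2}^\top-e_{n+2}v^\top)\}.$$
For small $t>0$, the choices $\Gamma(0)=I$ and $\Psi=S+K_\pm$ define two models in $\mathbb M_1$. Since $u^\top(z-S)^{-1}v=h(z)$,
$$K_+(z-S)^{-1}K_+-K_-(z-S)^{-1}K_-=-2t^2h(z)(e_{n+1}e_{n+2}^\top+e_{n+2}e_{n+1}^\top).$$
This vanishes at $z=e^{\pm\mathrm i\omega}$ for $\omega\in\Omega$, but not identically. By (3.2), the two co-spectra agree on $\Omega$, and the models are not twins. $\square$

## References

Altland, A. and Zirnbauer, M. R. (1997). Nonstandard symmetry classes in mesoscopic normal-superconducting hybrid structures. *Physical Review B*, 55, 1142–1161.

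Anderson, B. D. O. and Antoulas, A. C. (1990). Rational interpolation and state-variable realizations. *Linear Algebra and its Applications*, 137/138, 479–509.

Anderson, B. D. O., Deistler, M., Felsenstein, E., Funovits, B., Koelbl, L. and Zamani, M. (2016). Multivariate AR systems and mixed frequency data: g-identifiability and estimation. *Econometric Theory*, 32, 793–826.

Bauer, S., Schölkopf, B. and Peters, J. (2016). The arrow of time in multivariate time series. arXiv:1603.00784.

Beinert, R. and Plonka, G. (2015). Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. *Journal of Fourier Analysis and Applications*, 21, 1169–1198.

Bhandari, A. (2026). Measuring the arrow of time: identification, estimation, and inference for directional structure in multivariate time series. arXiv:2608.13431.

Chan, K.-S., Ho, L.-H. and Tong, H. (2006). A note on time-reversibility of multivariate linear processes. *Biometrika*, 93, 221–227.

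Dyson, F. J. (1962). The threefold way. *Journal of Mathematical Physics*, 3, 1199–1215.

Goodearl, K. R. (1982). *Notes on Real and Complex C\*-Algebras*. Shiva.

Hannan, E. J. (1970). *Multiple Time Series*. Wiley.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Lucente, D., Baldassarri, A., Puglisi, A., Vulpiani, A. and Viale, M. (2022). Inference in non-equilibrium systems from incomplete information: the case of linear systems and its pitfalls. arXiv:2205.08961.

Pascual-Marqui, R. D. (2007). Instantaneous and lagged measurements of linear and nonlinear dependence between groups of multivariate time series: frequency decomposition. arXiv:0711.1455.

Preuss, P., Puchstein, R. and Dette, H. (2015). Detection of multiple structural breaks in multivariate time series. *Journal of the American Statistical Association*, 110, 654–668.

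Schröder, A. L. and Ombao, H. (2019). FreSpeD: frequency-specific change-point detection in epileptic seizure multi-channel EEG data. *Journal of the American Statistical Association*, 114, 115–128.

Wall, C. T. C. (1964). Graded Brauer groups. *Journal für die reine und angewandte Mathematik*, 213, 187–199.

Weiss, G. (1975). Time-reversibility of linear stochastic processes. *Journal of Applied Probability*, 12, 831–836.

Zhang, X. and Chan, K.-S. (2023). Spectral change point estimation for high dimensional time series by sparse tensor decomposition. arXiv:2305.10656.
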